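\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\FOMC}{FOMC}
\newcommand{\FO}[1]{\ensuremath{\mathrm{FO}^{#1}}}
\newcommand{\SP}{\ensuremath{\#\mathrm{P}_1}}
\newcommand{\mk}{{\diamond}}
\newcommand{\bl}{{\sqcup}}
\newcommand{\Min}{\mathit{Min}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\Lft}{\mathit{Left}}
\newcommand{\Rgt}{\mathit{Right}}

\title{First-Order Model Counting:\\ A Short Proof of Hardness for Three Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a fixed first-order sentence, the model counting problem (FOMC) takes a number $n$ in unary and asks how many models the sentence has on $n$ labeled elements. Beame, Van den Broeck, Gribkoff and Suciu proved that for some sentence with three variables this problem is \SP-complete under polynomial-time Turing reductions. Their proof builds a universal counting machine that runs in linear time, and then describes this nondeterministic multi-tape machine in logic. We prove the same theorem without either construction. Our sentence describes the ordinary tableau of a deterministic one-tape verifier and leaves the verifier's input unspecified. One additional clause places the answers to different instances in different digits of the model count, and the reduction reads off the digit it needs.
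\end{abstract}

\section{Introduction}
\label{sec:intro}

Inference in probabilistic knowledge bases, and in Markov Logic Networks in particular, can be carried out by summing the weights of the models of a first-order sentence~\cite{BVGS,VMD}. The basic case is the one without weights: fix a sentence $\Phi$ and compute $\FOMC(\Phi,n)$, the number of its models on a set of $n$ labeled elements. A lower bound for this case is also a lower bound for symmetric weighted counting. As the only input is $n$, written in unary, the relevant complexity class is Valiant's \SP~\cite{Valiant}.

A model count is a long number, and it can hold the answers to many questions at once. Our proof rests on this observation.

\begin{example}\label{ex:digits}
Let $\Phi=\forall y\forall z\,(W(y,z)\Rightarrow R(y))$. If $R$ has $k$ elements, then $W$ is an arbitrary subset of a set of $nk$ pairs. Hence
\[
\FOMC(\Phi,n)=\sum_k \binom nk (2^n)^k .
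\]
In base $2^n$, digit $k$ of the model count is the number of choices of $R$ with $|R|=k$. For $n=3$ there are $729$ models, and $729$ is written $1331$ in base $8$.
\end{example}

\subsubsection*{Earlier Results on Data Complexity}

For each sentence with two variables, FOMC is computable in polynomial time~\cite{VdB,VMD}. Beame, Van den Broeck, Gribkoff and Suciu~\cite[Theorem~3.1]{BVGS} showed that with three variables it can be \SP-complete.

In their proof the domain size has two jobs. It names an instance, consisting of a machine index $i$ and an input $j$, and it bounds the time available for solving that instance. To reconcile the two, they enumerate machines with polynomial clocks and design a code for $(i,j)$ that outgrows the running time of machine $i$ and can still be decoded in linear time. This gives a linear-time universal counting machine~\cite[Lemma~3.8]{BVGS}. That machine is nondeterministic, has several tapes, and may run for $cn$ steps on an input of length $n$. To fit it on $n$ elements they cut time into epochs and the tapes into regions, which leads to eleven groups of axioms~\cite[Lemma~3.9 and Appendix~B]{BVGS}.

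The later hardness proofs that we know keep a machine of this kind. Kuang et al.~\cite{KKKWW} quote the universal machine, convert it to one tape and then to a tiling problem, and obtain hardness of weighted counting for \FO{2} with two linear orders. Ku\v{z}elka encodes a fixed linear-time machine in logics with unary function symbols~\cite{Kfun}. He also gives a one-tape universal counting machine with running time $O(n\log n)$, using the clocks and the code of Beame et al.~\cite{Ktape}.

\subsubsection*{The New Proof}

We reprove the theorem of Beame et al.\ in full. As in their proof, no relation has arity above two and the reduction asks a single query. The difference is that our domain size does not name an instance; it only has to be large enough. The sentence counts the accepting computations of all machines on all inputs, as far as they can be verified in fewer than $n$ steps, and the clause of Example~\ref{ex:digits} sorts them into digits.

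This removes the main work from both halves of the earlier proof. Clocks are unnecessary, because a slow machine affects only its own digits. There is no linear time bound to meet, because the reduction can enlarge $n$ without changing the instance. We may therefore use a deterministic one-tape verifier with any polynomial running time, and the sentence needs only six axioms. The one outside fact we use is that such machines decide every language in P. In particular, we do not assume that a \SP-complete function exists.

The ingredients are old, and our contribution is to combine them so that the universal counting machine drops out. The verifier is a form of Kleene's $T$-predicate~\cite{Kleene}. Counting words in place of computations was used for \SP{} by Bertoni and Goldwurm~\cite{BG} and by Goldsmith, Ogihara and Rothe~\cite{GOR}. The tableau is the textbook one~\cite{Sipser}, and we refer to neighboring cells with three variables as Kopczy\'nski and Tan do~\cite[Proposition~3.1]{KT}. Recovering coefficients from one large value is Kronecker substitution, a device already found in Valiant's reductions~\cite{Valiant}. The closest precedent for our use of it is in Kuang et al.~\cite{KKKWW}. They fix the input length of the universal machine by a cardinality constraint, which can be removed by calling a weighted oracle with varying weights (\cite{Kcount}; compare~\cite[Lemma~3.5]{BVGS}).

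Section~\ref{sec:background} fixes the definitions, Section~\ref{sec:data} contains the theorem and its whole proof, and Section~\ref{sec:conclusions} comments on its scope.

\section{Background}
\label{sec:background}

\paragraph*{First-Order Model Counting (FOMC)}
Sentences are over a finite relational vocabulary and may use equality. A sentence is in \FO{3} if its only variables are $x,y,z$; each may be quantified many times. For $n\ge1$, $\FOMC(\Phi,n)$ is the number of interpretations of the vocabulary on a fixed $n$-element set that satisfy $\Phi$.

\paragraph*{Counting Machines}
A \emph{counting machine} is a nondeterministic Turing machine with a unary input tape and a work tape, given by a finite list of instructions numbered from $1$. (Allowing more work tapes changes nothing below.) An \emph{accepting computation} on input $1^j$ is a sequence of instructions that can be executed in turn from the initial configuration and that halts in the accepting state. A function $g$ is in \SP{} if some polynomial-time counting machine has exactly $g(j)$ accepting computations on $1^j$, for every $j$.

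A function $f\in\SP$ is \emph{\SP-complete} if every $g\in\SP$ can be computed deterministically, in time polynomial in $j$, with an oracle for $f$. Queries are written in unary and answered in binary. This is the notion of completeness used in~\cite{BVGS}.

\paragraph*{One-Tape Machines}
By a \emph{one-tape machine} we mean a deterministic Turing machine with a single tape whose cells are indexed by the integers. The input $w$ occupies cells $1,\dots,|w|$, and all other cells initially hold the blank $\bl$. The head starts on cell $0$, moves at most one cell per step, and never visits a negative cell. Every language in P is decided in polynomial time by such a machine; see~\cite[Theorem~7.8]{Sipser}.

Our input alphabet is $\Sigma=\{0,1,\mk\}$. We call $\mk$ the \emph{marker}, and write $|w|_\mk$ for the number of markers in a word $w$.

\section{Data Complexity}
\label{sec:data}

\subsection{The Lower Bound}

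\begin{theorem}[Beame et al.~\cite{BVGS}]\label{th:main}
For some \FO{3} sentence $\Theta$, the function $n\mapsto\FOMC(\Theta,n)$ is \SP-complete.
\end{theorem}

We use two lemmas. The first expresses every value of every \SP{} function as a number of words in one fixed, easy language.

\begin{lemma}\label{lem:language}
There is a language $L\subseteq\mk^*\{0,1\}^*$ in \textup{P} with the following property. For every $g\in\SP$ there are a number $i$ and a polynomial $p$ such that, for all $j$, exactly $g(j)$ words of $L$ have $2^i(2j+1)$ markers, and these words have length at most $p(j)$.
\end{lemma}

The second counts the words accepted by a machine, with a factor $2^n$ for each marker.

\begin{lemma}\label{lem:sentence}
Let $T$ be a one-tape machine with input alphabet $\Sigma$, and let $A_n$ be the set of words of length less than $n$ that $T$ accepts in fewer than $n$ steps. There is an \FO{3} sentence $\Theta_T$, using only binary relations, such that for all $n\geq1$,
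\[
\FOMC(\Theta_T,n)=n!\sum_{w\in A_n}(2^n)^{|w|_\mk}.
\]
\end{lemma}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $T$ be a one-tape machine that decides the language $L$ of Lemma~\ref{lem:language} in polynomial time, and put $\Theta=\Theta_T$. The model count of $\Theta$ is in \SP: guess one bit for each of the $O(n^2)$ ground atoms, and evaluate $\Theta$ in polynomial time.

For hardness, let $a_{n,k}$ be the number of words in $A_n$ with $k$ markers. Lemma~\ref{lem:sentence} gives
\[
\frac{\FOMC(\Theta,n)}{n!}=\sum_{k\ge0}a_{n,k}\,(2^n)^k .
\]
Since $A_n\subseteq L$, each word counted by $a_{n,k}$ is $\mk^k$ followed by a binary word of length less than $n$. There are $2^n-1$ such binary words, so $a_{n,k}<2^n$. Thus the numbers $a_{n,k}$ are the digits of the left-hand side in base $2^n$.

Now fix $g\in\SP$, and take $i$ and $p$ from Lemma~\ref{lem:language}. Choose a polynomial $q$ with positive integer coefficients such that $q(j)$ exceeds both $p(j)$ and the running time of $T$ on all words of length at most $p(j)$. Given $j$, set $k=2^i(2j+1)$ and $n=q(j)$. All $g(j)$ words of $L$ with $k$ markers then lie in $A_n$, so
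\[
g(j)=a_{n,k}=\left\lfloor\frac{\FOMC(\Theta,n)}{n!\;2^{nk}}\right\rfloor \bmod 2^n .
\]
As $i$ is a constant, $k$ and $n$ are polynomial in $j$. This formula computes $g(j)$ with one oracle query and arithmetic on integers of polynomial length.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:language}]
Encode instruction lists, in any standard way, as binary strings that begin with $1$. Let $M_i$ be the counting machine described by the binary expansion of $i$, if there is one. The \emph{transcript} of a computation that executes the instructions numbered $r_1,\dots,r_t$ is the word $1^{r_1}0\,1^{r_2}0\cdots1^{r_t}0$. Distinct computations have distinct transcripts. Define
\[
L=\bigl\{\,\mk^{2^i(2j+1)}\,u \;\bigm|\; u\text{ is the transcript of an accepting computation of $M_i$ on $1^j$}\,\bigr\}.
\]
Every positive integer equals $2^i(2j+1)$ for exactly one pair $i,j\ge0$. To test whether $w\in L$, check its form, recover $i$ and $j$ from the number of markers, and decode $M_i$. Then execute the $t$ listed instructions on input $1^j$, checking that each is applicable and that the machine ends in the accepting state. Since $i,j,t\le|w|$, the test takes time polynomial in $|w|$, whatever the running time of $M_i$ may be. Hence $L$ is in P.

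Let $g\in\SP$ be computed by $M_i$, which has $m$ instructions and runs within a polynomial time bound $s(j)$. The words of $L$ with $2^i(2j+1)$ markers correspond bijectively to the $g(j)$ accepting computations of $M_i$ on $1^j$. Their length is at most $p(j)=2^i(2j+1)+(m+1)s(j)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sentence}]
Let $T$ have tape alphabet $\Delta\supseteq\Sigma\cup\{\bl\}$, state set $Q$, initial state $q_0$ and accepting state $q_{\mathrm{acc}}$. The \emph{content} of a cell is its tape symbol, paired with the current state if the head is on that cell. Contents range over the finite set $\Gamma=\Delta\cup(Q\times\Delta)$. We let a halted machine repeat its last configuration. The content of a cell can change only if the head is on it or next to it, and then the contents of these three cells determine the move. So there is a function $F:\Gamma^3\to\Gamma$ such that a cell with content $b$, whose left and right neighbors have contents $a$ and $c$, has content $F(a,b,c)$ one step later.

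\smallskip\noindent\emph{Signature.}
The relations are $<$, $W$, and one relation $C_a$ for each $a\in\Gamma$; all are binary. We read $C_a(x,y)$ as ``at time $x$, cell $y$ has content $a$''. We use the abbreviations
\[
\Min(x)\equiv\neg\exists y\,(y<x),\qquad
\Succ(x,y)\equiv x<y\wedge\neg\exists z\,(x<z\wedge z<y).
\]
Instances of $\Succ$ with other arguments are obtained by permuting the names $x,y,z$, so they need no fourth variable. For the neighbors of a cell we write, with $a\ne\bl$,
\begin{align*}
\Lft_a(x,y)&\equiv\exists z\,(\Succ(z,y)\wedge C_a(x,z)), &
\Lft_\bl(x,y)&\equiv\forall z\,(\Succ(z,y)\Rightarrow C_\bl(x,z)),\\
\Rgt_a(x,y)&\equiv\exists z\,(\Succ(y,z)\wedge C_a(x,z)), &
\Rgt_\bl(x,y)&\equiv\forall z\,(\Succ(y,z)\Rightarrow C_\bl(x,z)).
\end{align*}
Thus a missing neighbor counts as blank.

\smallskip\noindent\emph{Sentences.}
$\Theta_T$ is the conjunction of the universal closures of the following six formulas, each of which uses only $x,y,z$:
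\begin{align}
&\neg(x<x)\wedge(x=y\vee x<y\vee y<x)\wedge(x<y\wedge y<z\Rightarrow x<z) \label{ax:order}\\[1ex]
&\bigvee_{a\in\Gamma}\Bigl(C_a(x,y)\wedge\bigwedge_{b\ne a}\neg C_b(x,y)\Bigr) \label{ax:table}\\
&\Min(x)\Rightarrow C_{(q_0,\bl)}(x,x)\wedge
 \Bigl[\,y<z\Rightarrow C_\bl(x,z)\vee\Bigl(\neg C_\bl(x,y)\wedge\bigvee_{a\in\Sigma}C_a(x,z)\Bigr)\Bigr] \label{ax:start}\\
&\bigwedge_{a,b,c\in\Gamma}\Bigl(\Lft_a(x,y)\wedge C_b(x,y)\wedge\Rgt_c(x,y)\wedge\Succ(x,z)
 \Rightarrow C_{F(a,b,c)}(z,y)\Bigr) \label{ax:step}\\
&\exists x\,\exists y\bigvee_{a\in\Delta}C_{(q_{\mathrm{acc}},a)}(x,y) \label{ax:accept}\\
&\Min(x)\wedge W(y,z)\Rightarrow C_\mk(x,y) \label{ax:digit}
\end{align}

\smallskip\noindent\emph{Counting the models.}
Axiom~\eqref{ax:order} says that $<$ is one of the $n!$ linear orders of the domain. Fix one, and use it to identify the domain with $\{0,\dots,n-1\}$. Axiom~\eqref{ax:table} says that the relations $C_a$ form an $n\times n$ table with entries in $\Gamma$, whose rows are indexed by the first argument.

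Axiom~\eqref{ax:start} says that row $0$ begins with $(q_0,\bl)$, and that each later entry of this row is either a blank or a letter of $\Sigma$ with no blank before it. Equivalently, row $0$ is
\[
(q_0,\bl)\;w\;\bl^{\,n-1-|w|}
\]
for a unique $w\in\Sigma^*$ with $|w|<n$.

In axiom~\eqref{ax:step}, for each $x<n-1$, each $y$, and $z=x+1$, exactly one triple $a,b,c$ satisfies the premise. So this axiom says that row $x+1$ results from applying $F$ to row $x$, with a blank imagined at either end. Hence, for each $w$, exactly one table satisfies it. Now consider the run of $T$ on $w$ at times $0,\dots,n-1$. The head stays within cells $0,\dots,n-1$, and cells $-1$ and $n$ have content $\bl$ throughout. By induction on $x$, row $x$ of the table therefore lists the contents of cells $0,\dots,n-1$ at time $x$. It follows that axiom~\eqref{ax:accept} holds if and only if $w\in A_n$.

Finally, $W$ occurs only in axiom~\eqref{ax:digit}. This axiom allows $W$ to be any set of pairs $(y,z)$ in which $y$ is the position of a marker in $w$. There are $n\,|w|_\mk$ such pairs. So each order and each $w\in A_n$ contribute exactly $(2^n)^{|w|_\mk}$ models, and there are no other models.
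\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The \SP-completeness of model counting for a fixed \FO{3} sentence follows from a verifier for transcripts, the tableau of that verifier, and one clause that separates instances into digits. The two intermediate results of Beame et al.\ (the linear-time universal machine, and the exact representation of each \SP{} function as a model count divided by $n!$) have their own interest; we neither use nor reprove them. Their corollary on weighted counting for conjunctive queries~\cite[Corollary~3.2]{BVGS} needs only the statement of Theorem~\ref{th:main}, so its derivation can start from our sentence as well.

Like the original sentence, ours contains the transition table of a machine. The argument therefore does not address the short, natural sentences that Beame et al.\ conjecture to be hard, such as transitivity.

\end{document}
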